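# A Reverse Berry–Esseen Inequality for Degenerate U-Statistics with Variable Kernels

Claude

*Autonomous unpublished manuscript*

A lower bound is obtained for the error in the normal approximation to every standardised, completely degenerate $U$-statistic of fixed order in independent variables. Only finite variance is assumed. For Hall's statistics of order two, the eigenvalue ratio in his sufficient condition, two Lindeberg terms and a truncated skewness are shown to be at most an absolute constant times the Kolmogorov error plus $n^{-1}$. For general statistics, $n^{-1}$ is replaced by the sum of squared influences, and the constant depends on the order. Up to this remainder the bound is exact, for each statistic, in a Fourier metric. It is applied to the integrated square error, about its mean, of a kernel estimator of a bounded density.

*AMS subject classifications:* Primary 60F05; Secondary 62E17, 62G07.

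*Key words and phrases:* Berry–Esseen inequality, fourth moment theorem, integrated square error, lower bound, $U$-statistic.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent and identically distributed, and let $H=H_n$ be a symmetric kernel with $E\{H(X_1,X_2)\mid X_1\}=0$ and $0<v^2=EH^2(X_1,X_2)<\infty$. Put
$$U_n=\sum_{i<j}H(X_i,X_j),\qquad s_n^2=EU_n^2,\qquad G(x,y)=E\{H(X_1,x)H(X_1,y)\}.$$
Hall [10] proved that $U_n/s_n$ is asymptotically normal if
$$v^{-4}\,[\,EG^2(X_1,X_2)+n^{-1}EH^4(X_1,X_2)\,]\to0,\tag{1.1}$$
and deduced a central limit theorem for the integrated square error of density estimators. He pointed out that (1.1) can be weakened, and suggested that normality is tied to negligibility of the eigenvalues $\nu_r$ of the integral operator with kernel $H$. De Jong [5, 6] obtained a fourth moment criterion for degenerate statistics of any order, without symmetry or identical distributions. Upper bounds for the error of approximation are given in [7, 8, 18].

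The purpose of this paper is to bound the error from below, for every kernel. Let $\Delta_n=\sup_x|P(U_n\le s_nx)-\Phi(x)|$. One consequence of our results is that
$$\frac{EG^2(X_1,X_2)}{v^4}=\frac{\sum_r\nu_r^4}{(\sum_r\nu_r^2)^2}\le C(\Delta_n+n^{-1}),$$
where $C$ is an absolute constant. Thus the first part of (1.1) limits the rate of convergence, and does so linearly. The same is true of two truncated moments which take the place of the second part; see Theorem 3.

We prove the bound in de Jong's general setting. It comes from an inequality for $E\cos(tW)$, where $W$ is the standardised statistic and $t$ is small but fixed. When individual variables have negligible influence, this single expectation decides whether $W$ is close to normal. It does the work of the fourth moment, which need not exist.

The closest earlier results concern two special cases. Hall and Barbour [11] reversed the Berry–Esseen inequality for sums of independent variables, and our Theorem 1 reduces to their result when the order is one. For a fixed Wiener chaos, Biermé, Bonami, Nourdin and Peccati [3] and Nourdin and Peccati [16] showed that the third and fourth cumulants give the exact rate, in a smooth metric and in total variation respectively. Trigonometric test functions are used in [3]. Lower bounds for specially constructed kernels, such as those in [15] for chi-square approximation, answer a different question.

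Two difficulties arise in general: (i) the characteristic function does not factorise, as it does for sums; and (ii) high moments are not controlled by the variance, as they are in Wiener chaos, so the fourth cumulant may be dominated by events which hardly affect the distribution. We meet the first by deriving a differential equation in $t$ for the low order Hoeffding components of $e^{itW}$. We meet the second by truncating at a level chosen so that the two resulting parts interact only weakly.

The general results are in Section 2. Section 3 specialises them to Hall's statistics and gives three examples which mark their limits. Section 4 treats integrated square error, and the lemmas are proved in Section 5.

## 2. LOWER BOUNDS FOR DEGENERATE U-STATISTICS

Let $X_1,\dots,X_n$ be independent, with arbitrary distributions. For $J\subseteq\{1,\dots,n\}$, let $\mathcal H_J$ be the space of square integrable functions of $X_J=(X_j)_{j\in J}$ which vanish when any one of these variables is integrated out. Put $\mathcal H_m=\bigoplus_{|J|=m}\mathcal H_J$, and let $\pi_J$ and $\pi_m$ be the orthogonal projections onto these spaces. A *degenerate $U$-statistic of order* $d\ge1$ is an element
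$$W=\sum_{|J|=d}W_J,\qquad W_J\in\mathcal H_J,$$
of $\mathcal H_d$. In this section and in Section 5, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $d$. We write $\|\cdot\|$ for the $L^2$ norm, and $a\asymp b$ if $ca\le b\le Ca$.

Let $\sigma^2=EW^2$, and for each set $S$ of indices define
$$g_S=g_S(W)=\sum_{J\supseteq S}E(W_J^2\mid X_S).$$
Then $g_\emptyset=\sigma^2$ and $\sum_SEg_S=2^d\sigma^2$. The number $Eg_{\{i\}}$ is the influence of $X_i$, and we put
$$\rho=\sum_i(Eg_{\{i\}})^2 .$$

For $1\le r\le d-1$, define an operator $\mathcal K_r:\mathcal H_{d-r}\to\mathcal H_r$ by its blocks $\mathcal K_{AB}:\mathcal H_B\to\mathcal H_A$. These are
$$\mathcal K_{AB}u=E(W_{A\cup B}\,u\mid X_A)\quad\text{if }A\cap B=\emptyset,$$
and zero otherwise. The singular values of the $\mathcal K_r$ generalise Hall's eigenvalues. Set
$$\chi=\sum_{r=1}^{d-1}\operatorname{tr}\{(\mathcal K_r\mathcal K_r^*)^2\},\qquad \lambda=\sum_{S\ne\emptyset}E\min(g_S,g_S^2),\qquad \delta=\chi+\lambda .\tag{2.1}$$
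Finally, define the truncation of $W$ at level $\varepsilon$ by
$$W^{[\varepsilon]}=\sum_{|J|=d}\pi_J\{W_J\,I(g_S\le\varepsilon\text{ for all nonempty }S\subseteq J)\},\tag{2.2}$$
and let $\tau=E\{(W^{[1]})^3\}$.

With $Z$ standard normal, write
$$\Delta=\sup_x|P(W\le x)-P(Z\le x)|,\qquad \Delta^*=\sup_x|P(|W|\le x)-P(|Z|\le x)| .$$

**THEOREM 1.** *If $W\in\mathcal H_d$ and $EW^2=1$, then*
$$\delta\le C(\Delta^*+\rho)\qquad\text{and}\qquad\delta+|\tau|\le C(\Delta+\rho).\tag{2.3}$$

We shall deduce this from the following result.

**THEOREM 2.** *There is a constant $t_0>0$, depending only on $d$, such that if $W\in\mathcal H_d$ and $EW^2=1$, then*
$$E\cos(tW)-e^{-t^2/2}\ge t^4(c\delta-C\rho),\qquad 0<t\le t_0.\tag{2.4}$$
*Furthermore $\tau^2\le C\delta$, and for all $t>0$,*
$$|Ee^{itW}-e^{-t^2/2}(1-i\tau t^3/6)|\le C\delta\,(t^2+t^5).\tag{2.5}$$
*Consequently,*
$$\sup_{t>0}\frac{|Ee^{itW}-e^{-t^2/2}|}{t^2+t^5}+\rho\ \asymp\ \delta+|\tau| .\tag{2.6}$$

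In particular, consider a sequence of standardised statistics of fixed order with $\rho\to0$, and fix any one $t\in(0,t_0]$. Then asymptotic normality, the condition $\delta\to0$, and the condition $E\cos(tW)\to e^{-t^2/2}$ are equivalent.

The upper bound in (2.6) cannot hold in general with $\Delta$ in place of the supremum. For a sum of $n$ random signs, $\delta+|\tau|=n^{-1}$, while $\Delta\asymp n^{-1/2}$.

The proofs are divided into four steps. We shall use the elementary inequalities
$$\delta(W+W')\le C\{\delta(W)+\delta(W')\},\qquad \lambda\le C\sigma^2,\qquad \chi\le C\sigma^4,\tag{2.7}$$
and $\delta(tW)\ge t^4\delta(W)$ for $0<t\le1$. The first follows from $g_S(W+W')\le2g_S(W)+2g_S(W')$ and the triangle inequality for Schatten norms. The third holds because $\mathcal K_r$ has squared Hilbert–Schmidt norm $\binom dr\sigma^2$. Also, the convex function $\omega(x)=x^2/(1+x)$ lies between $\frac12\min(x,x^2)$ and $\min(x,x^2)$ for $x\ge0$. Jensen's inequality therefore gives $\rho\le2\lambda$ when $\sigma\le1$.

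**(i) Moment inequalities.** Call $W$ *$\eta$-bounded* if $g_S\le\eta^2$ almost surely for every $S$, including the empty set. Such a $W$ is bounded, since $g_J=W_J^2$ when $|J|=d$. Let
$$\psi(x)=\cos x-1+x^2/2 .$$
This function is even and convex, and $\psi(x)\asymp\min(x^2,x^4)$.

**LEMMA 1.** *Let $W\in\mathcal H_d$. Then*
$$\sum_SE\min(g_S,g_S^2)\le CE\psi(W),\tag{2.8}$$
*where the sum includes $S=\emptyset$. If $W$ is $\eta$-bounded and $U\in\mathcal H_0\oplus\dots\oplus\mathcal H_{2d}$, then*
$$\|UW\|\le C\eta\|U\|.\tag{2.9}$$

Put $\kappa_3=EW^3$, $\kappa_4=EW^4-3\sigma^4$, $\Pi=\pi_1+\dots+\pi_{2d-1}$, and
$$b=b(W)=\chi+\sum_{S\neq\emptyset}Eg_S^2 .$$
Note that $\delta\le b$.

**LEMMA 2.** *If $W\in\mathcal H_d$ is bounded, then $\kappa_4\ge cb-C\rho$ and $|\kappa_4|+\|\Pi(W^2)\|^2\le Cb$.*

These two lemmas are variants of known results, and we prove them in the forms we need. Lemma 1 belongs with the Rosenthal inequalities of [9] and the global hypercontractivity of [12]. Lemma 2 uses the fourth moment calculations of de Jong [6] and of Döbler and Peccati [8], and the spectral viewpoint of [1, 14].

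**(ii) An expansion with relative error.** The main point of the next lemma is that the remainder in (2.11) is a small multiple of $b$ when $\eta$ is small, however small $b$ itself may be.

**LEMMA 3.** *If $W\in\mathcal H_d$ is $\eta$-bounded, then*
$$\|\Pi e^{iW}-ie^{-\sigma^2/2}W+\tfrac12\Pi(W^2)\|\le C\eta b^{1/2}\tag{2.10}$$
*and*
$$|Ee^{iW}-e^{-\sigma^2/2}(1-i\kappa_3/6)-\kappa_4/24|\le C\eta b.\tag{2.11}$$

**(iii) Truncation.** Truncation by conditional second moments appears in [13]. Define
$$T(\varepsilon)=\sum_{S\ne\emptyset}E\{g_SI(g_S>\varepsilon)\},$$
so that $\int_0^1T(\varepsilon)\,d\varepsilon=\lambda$ and $T(1)\le\lambda$.

**LEMMA 4.** *Let $\varepsilon\ge\sigma^2$, $W_0=W^{[\varepsilon]}$ and $W_1=W-W_0$. Then $W_0$ is $C\varepsilon^{1/2}$-bounded, $\rho(W_0)\le\rho(W)$, and $\|W_0\|,\|W_1\|\le\sigma$. Moreover $EW_1^2\le T(\varepsilon)$ and $|EW_0W_1|\le T(\varepsilon)$.*

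We can now prove (2.4). Let $M\ge1$ be a number to be chosen later; until then, no constant depends on $M$. Suppose that $W\in\mathcal H_d$ has $\sigma^2\le e^{-2M}$. The integral of $1/\varepsilon$ over $[e^{-2M},e^{-M}]$ equals $M$, so some $\varepsilon$ in this interval satisfies
$$\varepsilon T(\varepsilon)\le\lambda/M .$$
Apply Lemma 4 with this $\varepsilon$, and write $T=T(\varepsilon)$, $\eta=C\varepsilon^{1/2}$, $\sigma_0^2=EW_0^2$ and $b_0=b(W_0)$. Then
$$\eta\le CM^{-1/2},\qquad(\sigma^2+\eta^2)T\le C\lambda/M.\tag{2.12}$$

For real $x$ and $y$,
$$\cos(x+y)=\cos x-y\sin x-y^2/2+\psi(y)+r(x,y),$$
where
$$r(x,y)=(1-\cos x)(1-\cos y)+(y-\sin y)\sin x=O\{x^2y^2+|xy|\,\psi(y)^{1/2}\}.$$
Take $x=W_0$ and $y=W_1$. Since $\Pi W_1=W_1$, the bounds (2.11), (2.10) and (2.9) give, in turn,
$$\begin{aligned}
E\cos W_0&=e^{-\sigma_0^2/2}+\kappa_4(W_0)/24+O(\eta b_0),\\
E(W_1\sin W_0)&=EW_0W_1+O\{\sigma^2T+\eta(b_0T)^{1/2}\},\\
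Er(W_0,W_1)&=O[\eta^2T+\eta\{T\,E\psi(W_1)\}^{1/2}].
\end{aligned}$$
Since $\sigma^2-\sigma_0^2=2EW_0W_1+EW_1^2=O(T)$, we also have
$$e^{-\sigma^2/2}=e^{-\sigma_0^2/2}-EW_0W_1-\tfrac12EW_1^2+O(\sigma^2T).$$
Put $a=b_0+E\psi(W_1)$. Combining these estimates with (2.12), we find that
$$E\cos W-e^{-\sigma^2/2}=\kappa_4(W_0)/24+E\psi(W_1)+O\{M^{-1/2}(a+\lambda)\}.\tag{2.13}$$

Now $\delta(W_0)\le b_0$. By (2.8), $\delta(W_1)\le CE\psi(W_1)$; here the term $S=\emptyset$ controls $\chi(W_1)\le C\|W_1\|^4$. Hence $\lambda\le\delta(W)\le Ca$ by (2.7). By Lemma 2, the right side of (2.13) is at least
$$ca-C\rho-CM^{-1/2}a .$$
Fix $M$, depending only on $d$, so that $CM^{-1/2}\le c/2$. We obtain
$$E\cos W-e^{-\sigma^2/2}\ge c\,\delta(W)-C\rho(W)\qquad\text{whenever }\sigma\le t_0=e^{-M}.$$
Applied to $tW$, where $EW^2=1$, this is (2.4).

**(iv) Completion of the proofs.** Let $EW^2=1$, and apply Lemma 4 with $\varepsilon=1$. Then $EW_1^2$, $EW_0W_1$ and $1-\sigma_0^2$ are all $O(\delta)$. Since $W_0$ is $C$-bounded, (2.7) gives
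$$b(W_0)\le C\delta(W_0)\le C\{\delta+\delta(W_1)\}\le C\delta.\tag{2.14}$$
By Lemma 2, $\tau^2=[E\{W_0\Pi(W_0^2)\}]^2\le C\delta\le C$.

The statistic $tW_0$ is $Ct$-bounded, and $b(tW_0)=t^4b(W_0)$. Therefore Lemmas 2 and 3 yield
$$Ee^{itW_0}=e^{-\sigma_0^2t^2/2}(1-i\tau t^3/6)+O\{\delta(t^4+t^5)\}$$
and
$$Ee^{itW}-Ee^{itW_0}=itE(W_1\Pi e^{itW_0})+O(t^2EW_1^2)=O\{\delta(t^2+t^4)\}.$$
Replacing $\sigma_0^2$ by 1 introduces an error $O\{\delta(t^2+t^5)\}$. This proves (2.5). The upper bound in (2.6) follows from (2.5) and $\rho\le2\delta$. The lower bound follows from (2.4) at $t=t_0$ and the imaginary part of (2.5) at $t=1$.

To prove Theorem 1, fix a smooth probability density $w$ with compact support in $(0,t_0)$, and let $\hat w(x)=\int e^{itx}w(t)\,dt$. The derivative of $\hat w$ is integrable, so integration by parts gives
$$\int(Ee^{itW}-e^{-t^2/2})\,w(t)\,dt=E\hat w(W)-E\hat w(Z)=O(\Delta).$$
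The real part is $O(\Delta^*)$, because $\operatorname{Re}\hat w$ is even. Together with (2.4), this gives the first inequality in (2.3). The imaginary part and (2.5) give $|\tau|\le C(\Delta+\delta)$. As $\Delta^*\le2\Delta$, the second inequality follows. ∎

*Remark.* The function $\hat w$ is Lipschitz. Hence, for any random variable $R$, (2.3) remains true if $\Delta$ and $\Delta^*$ are computed for $W+R$ and $E|R|$ is added to $\rho$.

## 3. VARIABLE KERNELS OF ORDER TWO

We return to the setting of Section 1. Write $H=H(X_1,X_2)$ and $G_1=G(X_1,X_1)=E(H^2\mid X_1)$, and define
$$\delta_n=\frac{\sum_r\nu_r^4}{v^4}+E\Big\{\frac{G_1}{v^2}\min\Big(1,\frac{G_1}{nv^2}\Big)\Big\}+E\Big\{\frac{H^2}{v^2}\min\Big(1,\frac{H^2}{n^2v^2}\Big)\Big\},$$
$$\tau_n=s_n^{-3}\Big[n(n-1)(n-2)\sum_r\nu_r^3+\binom n2E\{H^3I(|H|\le s_n)\}\Big].$$
The first term of $\delta_n$ is the first part of (1.1). Each of the other two is at most $n^{-1}EH^4/v^4$.

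**THEOREM 3.** *There is an absolute constant $C$ such that, for every $n\ge2$ and every symmetric degenerate kernel with $0<EH^2<\infty$,*
$$\delta_n+|\tau_n|\le C(\Delta_n+n^{-1}).$$
*Moreover, (2.6) holds for $W=U_n/s_n$ with $\delta_n$, $\tau_n$ and $n^{-1}$ in place of $\delta$, $\tau$ and $\rho$.*

*Proof.* For $W=U_n/s_n$ we have $g_{\{1\}}=2G_1/(nv^2)$, $g_{\{1,2\}}=H^2/s_n^2$ and $\rho=4/n$. The operator $\mathcal K_1$ has eigenvalues $(n-1)\nu_r/s_n$ and $-\nu_r/s_n$, the latter repeated $n-1$ times. Hence $\delta\asymp\delta_n$, and it suffices to show that $\tau=\tau_n+O(\delta)$.

Let $k=H/s_n$, and let $k_0$ be the kernel of $W^{[1]}$. It is symmetric and degenerate, and $|k_0|\le4$. Identifying kernels with their integral operators, we have
$$\tau=n(n-1)(n-2)\operatorname{tr}(k_0^3)+\binom n2E\{k_0(X_1,X_2)^3\}.$$
By Lemma 4, $n(k-k_0)$ has Hilbert–Schmidt norm $O(\delta^{1/2})$. By (2.14), both $nk$ and $nk_0$ have Schatten 4-norm $O(\delta^{1/4})$. Hölder's inequality for traces gives $n^3\{\operatorname{tr}(k_0^3)-\operatorname{tr}(k^3)\}=O(\delta)$.

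For the second term we use the pointwise bound
$$|k_0^3-k^3I(|k|\le1)|\le C|k-k_0|\,(k^2+k_0^2)I(|k|\le1)+CI(|k|>1).$$
The quantities $n^2E(k-k_0)^2$, $n^2Ek_0^4$ and $n^2E\min(k^2,k^4)$ are all $O(\delta)$. By the Cauchy–Schwarz inequality, the right side has expectation $O(n^{-2}\delta)$. ∎

Two of the following examples use a classical consequence of the Edgeworth expansion [17, Chap. VI]. Suppose a symmetric distribution has a density and all moments finite. Then the standardised sum of $m$ independent copies is within $O(m^{-1})$ of $\Phi$ in Kolmogorov distance, and within $O(m^{-2})$ if the fourth cumulant is zero.

**Example 1** (the lower bound is attained). Let $X_1$ be standard normal in $\mathbb R^{2m}$, and let
$$H(x,y)=\sum_{r=1}^m(x_ry_r-x_{m+r}y_{m+r}).$$
The first term of $\delta_n$ equals $1/(2m)$. As $n\to\infty$ with $m$ fixed, $U_n/s_n$ converges in law to a standardised sum of $m$ copies of $Z_1^2-Z_2^2$, where $Z_1,Z_2$ are independent standard normal. If $n=n(m)$ grows fast enough, then $\Delta_n=O(m^{-1})$ and $n^{-1}=o(m^{-1})$. So $\delta_n$ cannot be replaced in Theorem 3 by $\delta_n^{\alpha}$ for any $\alpha<1$.

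**Example 2** (the remainder in Theorem 1 is needed). Divide $n=md$ variables into $m$ blocks, each consisting of one standard normal variable and $d-1$ random signs. Let $W$ be $m^{-1/2}$ times the sum of the block products. Then $W\in\mathcal H_d$ is exactly normal, while $\delta\ge\rho/2=d/(2m)$.

**Example 3** (a linear term can destroy the bound). Let $N$ be Poisson with mean 1, and put $q(N)=N(a-N)$. When $a=8$, the second and fourth central moments of $q(N)$ are 27 and 1292, so its fourth cumulant is negative. For large $a$ that cumulant is positive. Fix $a$ so that it vanishes.

Let $X_i=(Y_i,Z_i)$ have independent components. Here $Z_i$ is standard normal, and $Y_i$ takes each of the values $1,\dots,2m$ with probability $1/n$ and is otherwise 0. Let $N_j=\#\{i:Y_i=j\}$, and let $W$ be the standardised form of
$$\sum_{j=1}^{2m}(-1)^jq(N_j)+(m/n)^{1/2}\sum_{i=1}^nZ_i.\tag{3.1}$$
Then $W\in\mathcal H_1\oplus\mathcal H_2$.

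As $n\to\infty$, (3.1) converges in law, with its moments, to a sum of $m$ copies of $q(N)-q(N')+Z$, where $N'$ is a copy of $N$ and the three variables are independent. If $n=n(m)$ grows fast enough, it follows that $\Delta+n^{-1}=O(m^{-2})$. However, (3.1) has variance of order $m$, and the kernel of its quadratic part has $2m$ eigenvalues asymptotic to $\pm2/n$. Hence $\chi(\pi_2W)\asymp m^{-1}$, and the bound fails for the quadratic part of a statistic of mixed order. A related cancellation, between the first and third Wiener chaoses, appears in [2].

## 4. RATE OF CONVERGENCE FOR INTEGRATED SQUARE ERROR

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^p$, and put
$$f_n(x)=(nh^p)^{-1}\sum_{i=1}^nK\{(x-X_i)/h\},\qquad J_n=\int\{f_n(x)-Ef_n(x)\}^2\,dx .$$
This is the part of the integrated square error which contains Hall's $U$-statistic. The cross term with the bias, which is linear, is not treated here. Let $\Delta(J_n)$ and $\Delta^*(J_n)$ denote the distances of Section 2 for $(J_n-EJ_n)/(\operatorname{var}J_n)^{1/2}$. In this section constants may depend on $f$ and $K$.

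**THEOREM 4.** *Let $f$ and $K$ be bounded probability densities on $\mathbb R^p$, and suppose that $h\to0$ and $n^2h^p\to\infty$. Then for large $n$,*
$$\Delta(J_n)\asymp r_n\equiv h^{p/2}+(nh^{p/2})^{-1}.$$
*If also $nh^p\to\infty$, then $\Delta^*(J_n)\ge ch^p$ for large $n$.*

For the usual window $h\asymp n^{-1/(p+4)}$, the error is therefore of exact order $n^{-p/\{2(p+4)\}}$, which is $n^{-1/10}$ in one dimension. For symmetric intervals it is at least of order $n^{-p/(p+4)}$.

*Proof.* Let $L(z)=\int K(u)K(u+z)\,du$, and let $H$ be the kernel obtained by centring $L\{(x-y)/h\}$ in each variable. Then
$$n^2h^pJ_n=2U_n+\sum_iH(X_i,X_i).$$
Since $f$ is bounded, $H(x,y)=L\{(x-y)/h\}+O(h^p)$ uniformly. Consequently $G(x,x)=O(h^p)$ uniformly, and
$$EH^j\sim h^p\int f^2\int L^j,\qquad j=2,3,4.$$
In particular $s_n\asymp nh^{p/2}\to\infty$, so $|H|\le s_n$ for large $n$. The diagonal sum has variance $O(nh^{2p})$. Hence the standardised form of $J_n$ equals $W+R$, where $W=U_n/s_n$ and $ER^2=O(h^p/n)$.

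The kernel $H$ is a Gram kernel, so $\nu_r\ge0$ and $\sum\nu_r=EH(X_1,X_1)=O(1)$. Also $\nu_r\le\sup_xE|H(x,X_1)|=O(h^p)$ and $\sum\nu_r^2\asymp h^p$. The Cauchy–Schwarz inequality now shows that
$$\sum\nu_r^3\asymp h^{2p},\qquad\sum\nu_r^4\asymp h^{3p}.$$
It follows that $\tau_n\asymp r_n$, $\chi\asymp h^p$ and $\delta\le b=O(r_n^2)$. By the proof of Theorem 3, $\tau\asymp r_n$ as well.

Since $r_n\ge2n^{-1/2}$, we have $\rho+E|R|=o(r_n)$. If $nh^p\to\infty$, then $\rho+E|R|=o(h^p)$. Both lower bounds now follow from Theorem 1 and the Remark.

For the upper bound we use Döbler's inequality [7, Corollary 2.2]. It states that a standardised symmetric degenerate statistic of order two, with finite fourth moment, satisfies
$$\Delta\le12|\kappa_4|^{1/2}+38n^{-1/2}.$$
By Lemma 2 this is $O(r_n)$. Adding $R$ increases the distance by at most $r_n+P(|R|>r_n)$, which is $O(r_n)$ by Chebyshev's inequality. ∎

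## 5. PROOFS OF LEMMAS

*Proof of Lemma 1.* Independently of the data and of each other, give each index a uniform random colour in $\{1,\dots,d\}$ and a uniform random sign $e_i$. Let $E_{a,\pm}$ integrate out the variables with colour $a$ and sign $\pm$. Then
$$W^*\equiv\prod_{a=1}^d(E_{a,-}-E_{a,+})W=\sum_J{}'\Big(\prod_{j\in J}e_j\Big)W_J,$$
where the sum extends over those $J$ which contain one index of each colour. Given the colours and signs, $W^*$ is a signed sum of $2^d$ conditional expectations of $W$. By convexity,
$$E\psi(W^*)\le E\psi(2^dW)\le CE\psi(W).$$

Let $V_S=\sum_{J\supseteq S}W_J^2$. Given the data, $W^*$ has second moment $d!\,d^{-d}V_\emptyset$ and fourth moment at most $9^dV_\emptyset^2$. The latter follows from Bonami's inequality [4], that $EF^4\le9^d(EF^2)^2$ for a polynomial $F$ of degree $d$ in independent random signs. The Paley–Zygmund inequality therefore gives $E\psi(W^*)\ge cE\omega(V_\emptyset)$. As $\omega$ is convex and superadditive,
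$$\sum_SE\omega(g_S)\le\sum_SE\omega(V_S)\le E\omega(2^dV_\emptyset)\le4^dE\omega(V_\emptyset).$$
This proves (2.8).

Next let $U\in\mathcal H_m$ with $m\le2d$, and let $W\in\mathcal H_d$ be bounded. The projection $\pi_N(U_JW_{J'})$ vanishes unless $J\triangle J'\subseteq N\subseteq J\cup J'$. Hence
$$\pi_N(UW)=\sum\pi_NZ_{S,A,A'},\qquad Z_{S,A,A'}=\sum_{B:\,B\cap N=\emptyset}E(U_{S\cup A\cup B}\,W_{S\cup A'\cup B}\mid X_N),\tag{5.1}$$
where the first sum is over the ordered partitions $(S,A,A')$ of $N$, with empty parts allowed. Only sets with $|N|\le3d$ contribute, so the number of partitions is bounded.

By the Cauchy–Schwarz inequality,
$$Z_{S,A,A'}^2\le g_{S\cup A}(U)\,g_{S\cup A'}(W).$$
The two factors are independent given $X_S$. Also $\sum_{A:\,A\cap S=\emptyset}E\{g_{S\cup A}(U)\mid X_S\}\le2^mg_S(U)$, and similarly for $W$. Therefore, for each $S$,
$$\sum_{A,A'}EZ_{S,A,A'}^2\le CE\{g_S(U)g_S(W)\}.\tag{5.2}$$
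Summing over $S$ gives
$$E(U^2W^2)\le C\sum_SE\{g_S(U)g_S(W)\}.\tag{5.3}$$
Since $\sum_SEg_S(U)=2^mEU^2$, we obtain (2.9) for $U\in\mathcal H_m$. The general case follows by summing over $m$. ∎

*Proof of Lemma 2.* We have $\pi_{2d}(W^2)=\sum_{J\cap J'=\emptyset}W_JW_{J'}$. Two such products are orthogonal unless they involve the same $2d$ indices. Intersecting the two partitions of these indices, we find that
$$\|\pi_{2d}(W^2)\|^2=\sum_{r=0}^d\ \sum E(W_{A\cup B}W_{A'\cup B}W_{A'\cup B'}W_{A\cup B'}),\tag{5.4}$$
where the inner sum is over pairwise disjoint sets with $|A|=|A'|=r$ and $|B|=|B'|=d-r$.

Write $\sigma_J=\|W_J\|$. For $r=0$ and for $r=d$, the inner sum equals $\sum_{J\cap J'=\emptyset}\sigma_J^2\sigma_{J'}^2=\sigma^4+O(\rho)$. For $0<r<d$, compare it with
$$\operatorname{tr}\{(\mathcal K_r\mathcal K_r^*)^2\}=\sum_{A,A',B,B'}\operatorname{tr}(\mathcal K_{AB}\mathcal K_{A'B}^*\mathcal K_{A'B'}\mathcal K_{AB'}^*).$$
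The terms in which the four sets are disjoint are exactly those of (5.4). Any other nonzero term has $A\cap A'\ne\emptyset$ or $B\cap B'\ne\emptyset$. Each trace is bounded by the product of four Hilbert–Schmidt norms. So the terms with $A\cap A'\ne\emptyset$ contribute, in absolute value, at most
$$\sum_i\sum_{A,A'\ni i}\Big(\sum_B\sigma_{A\cup B}\sigma_{A'\cup B}\Big)^2\le\sum_i\Big(\sum_{A\ni i}\sum_B\sigma_{A\cup B}^2\Big)^2\le C\rho .$$
The terms with $B\cap B'\ne\emptyset$ are bounded in the same way. Since $EW^4=\sigma^4+\|\Pi(W^2)\|^2+\|\pi_{2d}(W^2)\|^2$, it follows that
$$\kappa_4=\|\Pi(W^2)\|^2+\chi+O(\rho).\tag{5.5}$$

Now use (5.1) with $U=W$ and $1\le|N|\le2d-1$. The terms with $S\ne\emptyset$ are controlled by (5.2). A nonzero term with $S=\emptyset$ has $|A|=|A'|=r$, where $1\le r\le d-1$, and is the kernel of the $(A,A')$ block of $\mathcal K_r\mathcal K_r^*$. The squared norms of these terms sum to at most $\chi$. Thus $\|\Pi(W^2)\|^2\le Cb$. As $\rho\le b$, (5.5) also gives $|\kappa_4|\le Cb$.

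For the lower bound, let $W^{(i)}$ be obtained from $W$ by replacing $X_i$ with an independent copy $X_i'$, and let $E'$ denote expectation over the copies. Put
$$D_i=W^{(i)}-W,\qquad\Gamma=\tfrac12\sum_iE'D_i^2,\qquad Q=\sum_iED_i^4 .$$
The operator $\mathcal LU=\sum_iE'(U-U^{(i)})$ acts on $\mathcal H_m$ as multiplication by $m$. In particular $\sum_iE'D_i=-dW$, and so $\mathcal L(W^2)=2dW^2-2\Gamma$. This gives
$$\Gamma_0\equiv\Gamma-d\sigma^2=\sum_{m=1}^{2d-1}(d-m/2)\,\pi_m(W^2).\tag{5.6}$$
Since $(W,W^{(i)})$ is exchangeable, for any continuous function $\theta$ we have
$$d\,E\{W\theta(W)\}=\tfrac12\sum_iE[D_i\{\theta(W^{(i)})-\theta(W)\}].\tag{5.7}$$
Take $\theta(x)=x^3$, and use $y^3-x^3=\frac32(y-x)(x^2+y^2)-\frac12(y-x)^3$. The result is
$$d\kappa_4=3E(\Gamma_0W^2)-Q/4.\tag{5.8}$$
By (5.5), $\kappa_4\ge-C\rho$. Hence (5.6) and (5.8) imply that
$$Q\le C\{\|\Pi(W^2)\|^2+\rho\}\le Cb.\tag{5.9}$$

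Finally, apply (2.8) to $tV$, where $V\in\mathcal H_d$, divide by $t^4$, and let $t\to0$. Since $\psi(x)\le x^4/24$, we get $\sum_SEg_S^2(V)\le CEV^4$. Take $V=-E'D_i=\sum_{J\ni i}W_J$. Then $g_S(V)=g_S(W)$ whenever $i\in S$, and $EV^4\le ED_i^4$. Summing over $i$ gives $\sum_{S\ne\emptyset}Eg_S^2\le CQ$. By (5.9),
$$b\le C\{\chi+\|\Pi(W^2)\|^2+\rho\},$$
and (5.5) yields $\kappa_4\ge cb-C\rho$. ∎

*Proof of Lemma 3.* We keep the notation of the preceding proof, and first show that
$$E(\Gamma U^2)\le C\eta^2EU^2,\qquad U\in\mathcal H_0\oplus\dots\oplus\mathcal H_{2d}.\tag{5.10}$$
The difference $D_j$ is a degenerate statistic of order $d$ in $X_1,\dots,X_n,X_j'$. For $S\subseteq\{1,\dots,n\}$,
$$\sum_jg_S(D_j)\le2\sum_j\sum_{J\supseteq S\cup\{j\}}E(W_J^2\mid X_S)\le2d\eta^2 .$$
Apply (5.3) to $\pi_mU$ and $D_j$. Only such sets $S$ contribute, since $U$ does not depend on $X_j'$. Summing over $j$ and $m$ proves (5.10).

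For fixed $X_i'$, the variable $D_i^2$ belongs to $\mathcal H_0\oplus\dots\oplus\mathcal H_{2d}$. Therefore (2.9), (5.9), (5.10) and the Cauchy–Schwarz inequality give
$$\sum_iE(D_i^4|W|)\le C\eta b,\qquad\Big\|\sum_iE'|D_i|^3\Big\|^2\le2E\Big(\Gamma\sum_iE'D_i^4\Big)\le C\eta^2b.\tag{5.11}$$
By (5.6), Lemma 2 and (2.9), we also have $\|\Gamma_0\|\le Cb^{1/2}$ and $\|\Gamma_0W\|\le C\eta b^{1/2}$.

Let $F_t=e^{itW}$, $0<t\le1$. Taylor's formula shows that
$$\mathcal LF_t=F_t\sum_jE'(1-e^{itD_j})=F_t(itdW+t^2\Gamma+R_t),\qquad|R_t|\le t^3\sum_jE'|D_j|^3 .$$
Fix $m$ with $1\le m\le2d-1$, and put $u(t)=\pi_mF_t$. Project the last identity onto $\mathcal H_m$, and use $|F_t-1|\le t|W|$ together with (5.6) and (5.11). We obtain
$$m\,u(t)=d\,t\,u'(t)+d\sigma^2t^2u(t)+t^2(d-m/2)\,\pi_m(W^2)+O(t^3\eta b^{1/2}),$$
the remainder being measured in $L^2$. Equivalently,
$$\{t^{-m/d}e^{\sigma^2t^2/2}u(t)\}'=-t^{1-m/d}e^{\sigma^2t^2/2}\Big\{\Big(1-\frac m{2d}\Big)\pi_m(W^2)+O(\eta b^{1/2})\Big\}.$$

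Because $m<2d$, the right side is integrable at zero. Since $W$ is bounded, $F_t=1+itW$ up to a term of order $t^2$. So, as $t\to0$, $t^{-m/d}u(t)$ tends to $iW$ if $m=d$, and to zero otherwise. Integrate from 0 to $t$, noting that $1-e^{-\sigma^2/2}\le\sigma\le\eta$ and $\|\pi_m(W^2)\|\le Cb^{1/2}$, and then sum over $m$. This gives
$$\Pi F_t=ite^{-\sigma^2t^2/2}W-\tfrac12t^2\,\Pi(W^2)+O(\eta b^{1/2}),\qquad0<t\le1.\tag{5.12}$$
The case $t=1$ is (2.10).

To prove (2.11) we use the expansion
$$e^{iy}-e^{ix}=\tfrac i2(y-x)(e^{iy}+e^{ix})+\tfrac i{12}(y-x)^3+O\{|y-x|^3(|x|+|y|)\},$$
valid for all real $x$ and $y$. It follows on factoring out $e^{i(x+y)/2}$ and using $\sin z-z\cos z=z^3/3+O(z^4)$. Substitute it into (5.7) with $\theta(x)=e^{itx}$. By exchangeability and (5.11),
$$d\,E(WF_t)=itE(\Gamma F_t)+it^3Q/24+O(\eta b).$$

By (5.6), $E(\Gamma_0F_t)=E(\Gamma_0\Pi F_t)$ and $E(\Gamma_0W)=d\kappa_3/2$. Since $\|\Gamma_0\|\le Cb^{1/2}$, (5.12) yields
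$$E(\Gamma_0F_t)=\tfrac12itd\kappa_3e^{-\sigma^2t^2/2}-\tfrac12t^2E(\Gamma_0W^2)+O(\eta b).$$
Let $\phi(t)=EF_t$, so that $\phi'(t)=iE(WF_t)$. The last two displays and (5.8) show that
$$\phi'(t)+\sigma^2t\phi(t)=-\tfrac12it^2\kappa_3e^{-\sigma^2t^2/2}+\tfrac16t^3\kappa_4+O(\eta b).$$
Multiply by $e^{-\sigma^2(1-t^2)/2}$ and integrate over $(0,1)$. This factor is at most 1 and equals $1+O(\eta)$, while $|\kappa_4|\le Cb$. The result is (2.11). ∎

*Proof of Lemma 4.* Let $I_J$ be the indicator in (2.2). The projection $\pi_J(W_JI_J)$ is a signed sum of the $2^d$ variables $E(W_JI_J\mid X_A)$, $A\subseteq J$. By Jensen's inequality and independence,
$$E[\{E(W_JI_J\mid X_A)\}^2\mid X_S]\le E(W_J^2I_J\mid X_{A\cap S}).$$
Consequently, for $|S|\le d$,
$$g_S(W_0)\le4^d\sum_{S'\subseteq S}\ \sum_{J\supseteq S'}E(W_J^2I_J\mid X_{S'})\le4^d\sum_{S'\subseteq S}g_{S'}I(g_{S'}\le\varepsilon)\le8^d\varepsilon,$$
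where we have used $g_\emptyset=\sigma^2\le\varepsilon$.

The components of $W_0$ and $W_1$ in $\mathcal H_J$ have norms at most $\|W_J\|$. This gives the assertions about $\rho(W_0)$, $\|W_0\|$ and $\|W_1\|$. Finally,
$$EW_1^2\le\sum_JE\{W_J^2(1-I_J)\}\le\sum_{S\ne\emptyset}\sum_{J\supseteq S}E\{W_J^2I(g_S>\varepsilon)\}=T(\varepsilon).$$
The second expression in this display equals $EWW_1$. Hence $EW_0W_1=EWW_1-EW_1^2$ lies between 0 and $T(\varepsilon)$. ∎
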